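# Exact Equilibria in Anonymous Games with Linear Utilities: Linear Time for Two Actions, PPAD-Completeness for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

In an anonymous game with linear utilities, every payoff is an affine function of the numbers of opponents who choose each action. Fasoulakis et al. [2026] computed an exact Nash equilibrium of such a game with $n$ players and two actions in $O(n^3)$ arithmetic operations, and conjectured that the problem is PPAD-hard with more actions. We give an algorithm for two actions that uses $O(n)$ operations, which is optimal. We then extend polynomial-time solvability to any fixed number of actions, provided that each player chooses between two of them. Finally, we prove the conjecture for every fixed number $k\ge4$ of actions: the problem is PPAD-complete, even if each player chooses among at most three actions. The case $k=3$ remains open.

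## 1 Introduction

A driver choosing a road, or a firm choosing a market, usually cares about how many others make each choice and not about who they are. *Anonymous games* model this situation while allowing each player her own preferences.

With a fixed number of actions, these games have good approximation algorithms. Daskalakis and Papadimitriou [2015] gave a PTAS, and Cheng et al. [2017] reached error $n^{-1+\delta}$ in polynomial time for every fixed $\delta>0$. High precision is harder. Chen et al. [2015] proved PPAD-completeness at exponentially small error with seven actions, and Liu [2026] reduced this number to two. Liu [2026] and Cheng [2026] also ruled out an FPTAS under complexity assumptions on PPAD. All these reductions recover individual strategies from higher moments of the action counts. Linear utilities reveal only the mean, so the reductions do not apply to them.

The closest work is that of Fasoulakis et al. [2026], who studied *linear anonymous games* with two actions. They divided the players into maximizers and minimizers and showed that some equilibrium has at most one mixing minimizer. This gave an exact algorithm with $O(n^4)$ operations, which they refined to $O(n^3)$. They left open the following question.

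*For how many actions can an exact Nash equilibrium of a linear anonymous game be computed efficiently?*

**Our contributions.** We first determine the complexity of the two-action case.

**Theorem 1** (Informal; Formal Version in Theorem 4)**.** *With two actions, $O(n)$ operations suffice to compute an exact Nash equilibrium.*

Tractability persists with more actions if each player has her own pair of options.

**Theorem 2** (Informal; Formal Version in Theorem 5)**.** *For every fixed number of actions, an exact Nash equilibrium can be computed in polynomial time if each player chooses between two of them.*

Our main result shows that a third option makes the problem hard.

**Theorem 3** (Informal; Formal Version in Theorem 6)**.** *With four or more actions, computing an exact Nash equilibrium is PPAD-complete, even if each player chooses among at most three of them.*

**Technical Overview.** Both algorithms build on the characterization of Fasoulakis et al. [2026]. For two actions, we replace their enumeration by two median-based breakpoint searches, a technique known from quadratic knapsack problems [Brucker, 1984]. For more actions, we extend the characterization by a fixed-point argument.

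In the hardness proof, the players communicate through only three numbers $x,y,z$. A three-action player can act as a *switch*, which may sit in either of two states while one of these numbers is near a prescribed value. Groups of switches form *registers*, arranged as the rows and columns of a grid in the $(x,y)$-plane. One equilibrium condition says that a row contains a valid string and a column contains a copy of it. Another says the same with rows and columns exchanged. The number $z$ moves the game between these conditions, and excludes every point where both strings are valid. The remaining equilibria solve End-of-Line.

Several ingredients are borrowed. Controlling a player's strategy through her absence from her own count goes back to Daskalakis and Papadimitriou [2015]. Giving players exponentially different masses, and steering each mass by a small perturbation, follows Chen et al. [2015]. We also use reversible computation [Bennett, 1973], the packing of equations into digits [Karp, 1972], and the cyclic matching-pennies incentives of Jordan [1993].

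## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$ and $\operatorname{clip}(s)=\min\{1,s_+\}$. The unit vector of action $a$ is $\boldsymbol e_a$. A *ridge sum* is a linear combination of polynomially many functions $\ell_+$ with $\ell$ affine. On a bounded interval, every continuous piecewise affine function with polynomially many pieces is a ridge sum.

**Linear Anonymous Games.** There are $n\ge2$ players and $k$ actions $0,\dots,k-1$. The utility $u_i(a,\boldsymbol c)$ of player $i$ for action $a$ is an affine function, with rational coefficients, of the vector $\boldsymbol c$ that counts the other players on each action. For a mixed profile $(\boldsymbol p_1,\dots,\boldsymbol p_n)$, let $\boldsymbol S=\sum_i\boldsymbol p_i$. The expected utility of action $a$ is then $u_i(a,\boldsymbol S-\boldsymbol p_i)$. Utilities can be rescaled into $[0,1]$ without changing the equilibria, so we do not normalize them.

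**Menus.** We may restrict a player to a subset of the actions, called her *menu*. This stays within the model, since the other actions can be given a constant, strictly dominated payoff.

**Nash Equilibrium.** A profile is an (exact) Nash equilibrium if every action played with positive probability maximizes the expected utility of its player.

**End-of-Line.** The input consists of circuits $\mathsf{Succ},\mathsf{Pred}:\{0,1\}^\nu\to\{0,1\}^\nu$ with $\mathsf{Pred}(0)=0\ne\mathsf{Succ}(0)$. A solution is an $X$ with $\mathsf{Pred}(\mathsf{Succ}(X))\ne X$, or a $Y\neq0$ with $\mathsf{Succ}(\mathsf{Pred}(Y))\ne Y$. This problem is PPAD-complete [Daskalakis et al., 2009].

## 3 A linear time algorithm for two actions via breakpoint search

Here $p_i$ is the probability of action 1 and $S=\sum_ip_i$. The advantage of action 1 for player $i$ has the form $a_i(S-p_i)-b_i$. We fix each player with $a_i=0$ to a dominant action, and let $n_1$ count those fixed to 1. Following Fasoulakis et al. [2026], every other player has *threshold* $\tau_i=b_i/a_i$. She is a *maximizer* if $a_i>0$ and a *minimizer* if $a_i<0$. Define
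$$H(S)=S-n_1-\sum_{j\text{ maximizer}}\operatorname{clip}(S-\tau_j).$$
The next observation, also theirs, follows by checking the sign of each advantage.

**Observation 1.** *Fix a number $S$ and let each maximizer $j$ play $\operatorname{clip}(S-\tau_j)$. Suppose that each minimizer $i$ plays $1$ and has $S\le\tau_i+1$, or plays $0$ and has $S\ge\tau_i$, or plays $S-\tau_i\in[0,1]$. If the minimizers' probabilities sum to $H(S)$, the profile is a Nash equilibrium.*

We find a suitable $S$ without sorting. Write $f(s^-)$ for the left limit of $f$ at $s$.

**Lemma 1** (Breakpoint search)**.** *Let $f(s)$ be the sum of an affine function and $O(n)$ terms $(\alpha+\beta s)\mathbf 1[s\ge c]$. Given $l<r$ with $f(l)<0\le f(r)$, a procedure $\mathrm{Search}(f,l,r)$ finds $s\in(l,r]$ with $f(s^-)\le0\le f(s)$ in $O(n)$ operations.*

**Algorithm 1: An $O(n)$ algorithm for two actions**

1. Let $f(s)=H(s)-|\{i\text{ minimizer}:\tau_i>s\}|$ and $T=\mathrm{Search}(f,-1,n)$.
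2. Let $q=\lfloor H(T)\rfloor$. Assign 1 to the $q$ minimizers with the largest thresholds, and 0 to the others.
3. If $H(T)=q$, set $S=T$. Otherwise pick a minimizer $i^*$ who has threshold $T$ and was assigned 0.
   - If $H(T+1)\le q+1$, set $S=\mathrm{Search}(q+s-T-H(s),T,T+1)$ and $p_{i^*}=S-T$.
   - Otherwise set $S=\mathrm{Search}(H(s)-q-1,T,T+1)$ and $p_{i^*}=1$.
4. Assign $\operatorname{clip}(S-\tau_j)$ to each maximizer $j$.

**Theorem 4.** *Algorithm 1 computes an exact Nash equilibrium of an $n$-player linear anonymous game with two actions, deterministically, using $O(n)$ arithmetic operations and comparisons.*

The bound is optimal because the output has $n$ entries. The proofs are in Appendix A.

## 4 A polynomial time algorithm for menus of size two

Suppose that player $i$ has menu $\{a,b\}$ with $a<b$, and let $p_i$ be her probability of $b$. The advantage of $b$ has the form $\Delta_i=\ell_i(\boldsymbol S)-\alpha_ip_i$ with $\ell_i$ affine. Call her a *minimizer* if $\alpha_i<0$, and in that case put $m_i(\boldsymbol S)=\ell_i(\boldsymbol S)/\alpha_i$. Unlike the order of the thresholds in Section 3, the order of these values depends on $\boldsymbol S$.

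**Lemma 2** (Characterization)**.** *Some Nash equilibrium has the following property. For each menu, list its minimizers by nondecreasing $m_i(\boldsymbol S)$, breaking ties by index. Then their probabilities have the form $(1,\dots,1,p,0,\dots,0)$ with $p\in[0,1]$.*

**Theorem 5.** *If every menu has at most two actions, an exact Nash equilibrium of a $k$-action linear anonymous game can be computed by solving $n^{O(k^2)}$ linear programs of polynomial size.*

Both statements are proved in Appendix B.

## 5 PPAD-completeness for four actions

We reduce from End-of-Line. All objects below are constructed in polynomial time, and all numbers have polynomial bit length. The proofs of the lemmas are in Appendix C.

### 5.1 A cycle of linear sets

A subset of $\{0,1\}^m$ is *linear* if it is given as the set of 0/1 solutions of a system of integer linear equations.

**Lemma 3.** *From an End-of-Line instance one can construct linear sets $\Omega_0,\Omega_1,\dots,\Omega_T=\Omega_0$ in $\{0,1\}^m$, where $m\ge5$, a string $\omega$, and permutations $\pi_1,\dots,\pi_T$ of $\{0,1\}^m$ such that:*

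*(a) Each $\pi_t$ reads and changes at most four consecutive coordinates.*

*(b) The string $\omega$ is the only element of $\Omega_0$ with first coordinate 0. Moreover, $\Omega_1=\Omega_0\setminus\{\omega\}$ and $\pi_1$ is the identity.*

*(c) If $t\ge2$ and exactly one of $w\in\Omega_{t-1}$ and $\pi_t(w)\in\Omega_t$ holds, then $w$ yields a solution of the instance.*

### 5.2 Registers

Take $4m$ *cells*, grouped into $2m$ *slots*. Slot $s$ consists of cells $2s-1$ and $2s$, and stores a bit $c$ as $(c,1-c)$.

A *layout* is a pair $(a,b)$ with $0\le a\le b\le\min\{m,a+4\}$. It stores coordinate $q$ of a string in slot $m+q$ if $q\le a$, and in slot $q$ if $q>b$. Coordinates $a+1,\dots,b$ are not stored and are called *fixed*. The used slots therefore form the interval $b+1,\dots,m+a$. The *encoding* of a string is the resulting vector in $\{0,1\}^{4m}$, with zeros in the unused cells.

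**Definition 1** (Layers and registers)**.** *A layer is a linear set $\Omega$ together with a layout. It has one register for each assignment to the fixed coordinates. The cells of the register are the used cells. Its valid vectors are the encodings of the strings in $\Omega$ that agree with its assignment.*

We build a cyclic sequence of layers with three kinds of moves.

- An *idle move* changes nothing.
- An *update* replaces $\Omega_{t-1}$ by $\Omega_t$, in a layout that fixes the coordinates on which $\pi_t$ acts.
- A *split* changes $a$ or $b$ by one, in either direction. Of its two layers, the one with fewer fixed coordinates is called *coarse*.

Start from $\Omega_0$ with layout $(0,0)$. For each $t$, if $\pi_t$ acts on coordinates $a+1,\dots,b$, pass through the layouts
$$(0,0),(0,1),(1,1),\dots,(a,a),(a,a+1),\dots,(a,b),$$
perform the update, and retrace these layouts. For $\pi_1$ use layout $(0,1)$.

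According to its position modulo 4, a layer consists of *plain columns*, *plain rows*, *wrapped columns* or *wrapped rows*, in this order. Each layer thus has one plain and one wrapped neighboring layer. Insert idle moves so that:

- the number of layers is a multiple of 4, and no two non-idle moves are adjacent;
- a coarse layer consists of rows when $b$ changes, and of columns when $a$ changes;
- the update $\pi_1$ leads from plain columns to plain rows.

A move identifies the strings in $\{0,1\}^m$ of its two layers, through $\pi_t$ for an update and through the identity otherwise. We *link* two registers of consecutive layers if strings agreeing with their assignments are identified. In a split, each coarse register is linked to two registers, which we call *siblings*.

Along a link between column $i$ and row $j$, the encodings $\boldsymbol v$ (in the column) and $\boldsymbol u$ (in the row) of identified strings differ by a constant vector $\boldsymbol d_{ij}=\boldsymbol v-\boldsymbol u$. This vector is zero, except in a split, where it is supported on the slot that only the coarse layer uses.

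We make one change at the update $\pi_1$. Delete the link between the two registers whose fixed coordinate is 0. Link that column instead to a new plain row, the *source*, which has no cells and the single valid vector $\boldsymbol 0$. For this link, $\boldsymbol d_{ij}$ is the encoding of $\omega$.

**Definition 2** (Defects)**.** *Let column $i$ and row $j$ be linked. Two 0/1 vectors $\boldsymbol v,\boldsymbol u$ supported on their respective cells are matched if $\boldsymbol v-\boldsymbol u=\boldsymbol d_{ij}$. A defect is a matched pair in which exactly one vector is valid.*

**Lemma 4.** *Every defect yields a solution of the End-of-Line instance. Moreover, each valid vector of a register other than the source has a match in exactly one wrapped neighbor and exactly one plain neighbor. Any further neighbor is a sibling of one of these two.*

Give cell $c$ the weights $\rho_c=100^{4m+1-c}$ and $\gamma_c=100^c$, and put $W=100^{4m+1}$. Add plain registers without cells, links or valid vectors until there are $N$ rows and $N$ columns.

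Number the columns, and separately the rows, from 1 to $N$. Wrapped registers come first, and the source is row $N$. Siblings receive consecutive numbers. Sibling columns with common coarse neighbor $j$ are ordered by increasing $-\boldsymbol\rho\cdot\boldsymbol d_{ij}$ if they are plain, and by decreasing value if they are wrapped. Sibling rows are ordered in the same way by $\boldsymbol\gamma\cdot\boldsymbol d_{ij}$.

### 5.3 Switches

Let $x$ and $y$ range over $I=[\frac12,N+\frac12]$. *Zone $i$* is the interval $[i-\frac14,i+\frac14]$. A function specified on the zones is always extended affinely between consecutive zones, and as a constant on each of the two *end intervals* of $I$. Put $\varepsilon=1/100$. A small $\eta>0$ is chosen below.

**Definition 3** (Switch)**.** *A switch of width $L$ in column $i$ is a variable $\xi\in[0,1]$ subject to*
$$\xi>0\ \Rightarrow\ 3\xi\ge1-\frac{x-i}{L}-\eta,\qquad \xi<1\ \Rightarrow\ 3\xi\le1-\frac{x-i}{L}+\eta.\tag{1}$$
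*For a switch in row $j$, replace $x-i$ by $y-j$.*

Each register has one switch per cell. Order these by decreasing weight, using $\boldsymbol\rho$ in columns and $\boldsymbol\gamma$ in rows, and give the $q$th switch width $L_q=10^{-q}/W$. A wrapped register has one more switch, its *wrapper* $\xi_0$, of width $1/10$. By (1), all switches of column $i$ equal 0 when $x\le i-\frac14$ and equal 1 when $x\ge i+\frac14$. We call them *frozen* there, and likewise for rows.

A register *holds* a 0/1 vector if its cell switches equal that vector and its wrapper, if it has one, lies in $(0,1)$.

Write $\boldsymbol\xi^i$ and $\boldsymbol\zeta^j$ for the switches of column $i$ and row $j$. Inner products with $\boldsymbol\rho$ involve only the cell switches. We need the following functions.

- **Column value.** For a plain column, $A_i=\boldsymbol\rho\cdot\boldsymbol\xi^i$. For a wrapped column, $A_i=\boldsymbol\rho\cdot\boldsymbol\xi^i-10w_1(\xi^i_0-\frac13)$, where $w_1$ is its largest cell weight.
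- **Validity.** The affine function $V_j(\boldsymbol\zeta^j)$ is integer-valued on $\{0,\frac13,1\}$-vectors. It vanishes on such a vector exactly when the cells form a valid vector and the wrapper, if any, equals $\frac13$.
- **Offsets.** If $i$ and $j$ are linked, $o_{ij}=-\boldsymbol\rho\cdot\boldsymbol d_{ij}$. Otherwise, $o_{ij}=-W$ if column $i$ comes after all wrapped neighbors of row $j$ and before all its plain neighbors, and $o_{ij}=W$ if not. On zone $i$, let $F_j(x)$ be $o_{ij}$ minus the frozen value of $\sum_{i'\ne i}A_{i'}$. Let $F(x,y)$ be a ridge sum with $F(x,j)=F_j(x)$ for all $x\in I$ and $j\in[N]$.
- **Correction.** On zone $j$, let $C(y)$ be minus the frozen value of $\sum_{j'\ne j}(10W V_{j'}-\boldsymbol\rho\cdot\boldsymbol\zeta^{j'})$.
- **Two steps.** On zone $i$, let $\theta(s)=\frac14\max\{-1,\min\{1,(s-i)/\eta^3\}\}$ and $\lambda(s)=\operatorname{clip}(4(s-i)/\eta-1)$.

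Lemma C.1 constructs $V_j$ and $F$. Define
$$P_0=\sum_iA_i+F(x,y)+\theta(x)+\sum_j\big(10W V_j-\boldsymbol\rho\cdot\boldsymbol\zeta^j\big)+C(y)+5W\lambda(y).$$
Define $Q_0$ in the same way after exchanging rows with columns, $x$ with $y$, $\boldsymbol\rho$ with $\boldsymbol\gamma$, and $\boldsymbol d_{ij}$ with $-\boldsymbol d_{ij}$. Let $F'(x,y)$ be the counterpart of $F$ in $Q_0$.

Let $\Gamma\ge1$ bound the reciprocal widths, the Lipschitz constants of $F$ and $F'$, and the sum of the absolute coefficients of the switches in $P_0$ and $Q_0$. None of these depends on $\eta$. We set $\eta=1/(1000\Gamma^2)$.

**Lemma 5** (Behavior near a row)**.** *Suppose that all switches satisfy (1) and that $|y-j|\le2\eta$ for some $j\in[N]$.*

*(a) If row $j$ is not the source and $|P_0|\le0.1$, then $y<j+\eta/2$ and $x\in[\frac34,N+\frac14]$.*

*(b) If $|P_0|\le0.1$ and $y\le j+\eta/4$, then row $j$ holds a valid vector, and some column $i$ with $|x-i|<\eta^3$ holds a match of it.*

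*(c) If row $j$ is the source and $y\le j$, then $P_0\le-0.2$ at $x=\frac12$ and $P_0\ge0.2$ at $x=N+\frac12$.*

*(d) If row $j$ holds a valid vector, column $i$ holds a match of it, and $|x-i|,|y-j|\le\eta/4$, then $|P_0-\theta(x)|\le2\varepsilon$.*

*The symmetric versions of (a), (b) and (d) hold for $Q_0$ near every column.*

### 5.4 A system in three variables

Let $M\ge1$ bound the sum of the absolute values of the terms of $P_0$, and likewise of $Q_0$, for all $x,y\in I$ and all switch values in $[0,1]$. Each switch counts as a separate term. Set
$$r=\frac{\eta}{20},\qquad z_2=\frac{\eta^3}{3},\qquad\Lambda=\frac{2M}{z_2},\qquad z_1=\frac{\varepsilon\eta}{\Lambda}<z_2,\qquad K=\frac{32M}{\eta}.$$
The third variable $z$ ranges over $[0,\eta^3]$. We use four continuous piecewise affine functions.

- $\varphi$ has period 1, satisfies $\varphi(0)=0$ and $\varphi(\eta)=1$, and is affine on $[0,\eta]$ and on $[\eta,1]$.
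- $\kappa(s)$ is the distance from $s$ to $[\frac34,N+\frac14]$.
- $\chi(s)=\operatorname{dist}(s,\mathbb Z)+40(s-2N-\frac34)_+$.
- $\psi$ equals $r$ on $[0,z_2]$, equals 3 on $[2z_2,\eta^3]$, and is affine in between.

With $h=(z_1-z)_+$, define
$$\begin{aligned}
P&=P_0+\Lambda\big[\varphi(x+z)-\varphi(x)\big]-K\kappa(y),\\
Q&=Q_0+\frac{2M}{z_1}\big[\varphi(y+h)-\varphi(y)\big]+\frac K{z_1}\big[(y+h-N)_+-(y-N)_+\big]-K\kappa(x)-\Lambda(z-2z_2)_+,\\
D&=\varphi(x+z)+\chi(x+y)-\psi(z).
\end{aligned}$$
Informally, $Q$ forces $y$ close to a row when $z=0$, and $P$ forces $x$ close to a column when $z>z_2$. In between, $D$ keeps $(x,y)$ on a small ring around a grid point.

**Definition 4** (Balanced point)**.** *A quantity $G$ balances a variable $s\in[s_{\min},s_{\max}]$ within $\delta$ if*
$$s<s_{\max}\Rightarrow G\ge-\delta\qquad\text{and}\qquad s>s_{\min}\Rightarrow G\le\delta.$$
*A balanced point consists of $(x,y,z)\in I^2\times[0,\eta^3]$ and switch values satisfying (1), such that $P$ balances $x$ within $3\varepsilon$, $Q$ balances $y$ within $3\varepsilon$, and $D$ balances $z$ within $r/2$.*

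**Lemma 6.** *At every balanced point, the column nearest to $x$ and the row nearest to $y$ hold a defect.*

### 5.5 The game

In the game, $x,y,z$ are the magnified deviations of $S_1,S_2,S_3$ from reference values, and each switch is a player.

**Lemma 7.** *One can construct a linear anonymous game with four actions and menus of size at most three, such that every Nash equilibrium yields a balanced point in polynomial time.*

**Theorem 6.** *For every fixed $k\ge4$, computing an exact Nash equilibrium of a $k$-action linear anonymous game is PPAD-complete. Hardness holds even if every menu has at most three actions.*

*Proof.* Lemmas 4, 6 and 7 give hardness for $k=4$. For larger $k$, add actions that belong to no menu. For membership, an affine function of the counts is a sum of one term per opponent, so the game is a polymatrix game. Computing an exact rational equilibrium of a polymatrix game is in PPAD [Etessami and Yannakakis, 2010]. □

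**Remark 1** (Precision)**.** The reduction relies on exponentially small payoff differences. This is to be expected, since linear utilities admit an FPTAS [Fasoulakis et al., 2026, Remark 1].

## 6 Conclusion

Exact equilibria of linear anonymous games take linear time with two actions and are PPAD-complete with four. For each fixed $k\ge4$, the boundary in terms of menus is sharp: size two is tractable and size three is PPAD-complete. We have not settled the case of three actions with unrestricted menus. Our reduction uses three independent coordinates of the aggregate, and three actions provide only two.

## A Omitted proofs from Section 3

*Proof of Lemma 1.* Maintain an interval with $f(l)<0\le f(r)$. Merge the terms with $c\le l$ into the affine part, and discard those with $c\ge r$. This preserves $f$ on $[l,r)$. Evaluate $f$ at the median of the remaining breakpoints, and replace $l$ or $r$ by that median so as to keep the invariant.

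Medians take linear time [Blum et al., 1973], and each round removes at least half of the remaining terms. The total cost is therefore $O(n)$. At the end, $f$ is affine on $[l,r)$. Return $r$ if $f(r^-)\le0$, and otherwise return the root in $(l,r)$. □

*Proof of Theorem 4.* We have $f(-1)<0\le f(n)$, so Step 1 is well defined. Counting minimizers only, its output satisfies
$$|\{i:\tau_i>T\}|\le H(T)\le|\{i:\tau_i\ge T\}|.$$
Hence the minimizers assigned 1 have $\tau_i\ge T$, and the others have $\tau_i\le T$. These assignments meet the individual conditions of Observation 1 for every $S\in[T,T+1]$. If $H(T)=q$, we are done.

Otherwise $q<H(T)<q+1$, and the display shows that $i^*$ exists. In either branch of Step 3, the searched function is continuous, negative at $T$ and nonnegative at $T+1$. The search therefore returns a root, at which $H(S)=q+p_{i^*}$. Both $S-T$ and 1 are allowed for $i^*$, so Observation 1 applies.

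There are at most two searches, and Step 2 takes $O(n)$ comparisons by selection. □

## B Omitted proofs from Section 4

Players with a one-action menu contribute a constant to $\boldsymbol S$, and we ignore them.

*Proof of Lemma 2.* A minimizer has $\Delta_i=|\alpha_i|(p_i-m_i(\boldsymbol S))$. She is best responding if $p_i=1$ and $m_i\le1$, if $p_i=0$ and $m_i\ge0$, or if $p_i=m_i$.

Consider a menu with $n'\ge1$ minimizers. Let $\mu_1(\boldsymbol S)\le\dots\le\mu_{n'}(\boldsymbol S)$ be their sorted values $m_i(\boldsymbol S)$, which are continuous in $\boldsymbol S$. Introduce a variable $w\in[0,2n'-1]$, and define a total mass $s$ and a function $g$ as follows, where $p\in[0,1]$.

- If $w=2q-2+p$ with $1\le q\le n'$, then $s=q-1+p$ and $g=p-\mu_q$.
- If $w=2q-1+p$ with $1\le q<n'$, then $s=q$ and $g=(1-p)(1-\mu_q)-p\mu_{q+1}$.

The variables $w$ of all menus and the probabilities of the non-minimizers determine $\boldsymbol S$ continuously. Map each $w$ to the point of its interval nearest to $w+g$, and each non-minimizer's $p_i$ to $\operatorname{clip}(p_i+\Delta_i)$. Brouwer's theorem gives a fixed point, at which all non-minimizers are best responding.

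Give the $q$th minimizer in each sorted list the probability $\operatorname{clip}(s-q+1)$. These probabilities sum to $s$. If $w=0$, then $g\le0$, so all $\mu_q\ge0$. If $w=2n'-1$, then $g\ge0$, so all $\mu_q\le1$. Otherwise $g=0$. In the first case of the definition this gives $\mu_q=p\in[0,1]$. In the second it gives $\mu_q\le1$ and $\mu_{q+1}\ge0$, because $1-\mu_q>-\mu_{q+1}$. In every case, the sorted order shows that all minimizers are best responding. □

*Proof of Theorem 5.* A player is best responding exactly when one of three linear conditions holds:
$$(p_i=0,\ \Delta_i\le0),\qquad(0\le p_i\le1,\ \Delta_i=0),\qquad(p_i=1,\ \Delta_i\ge0).$$
Choosing one condition per player gives a linear program whose feasible points are equilibria. It suffices to list choices that include one satisfied by the equilibrium of Lemma 2.

Consider the $O(n^2)$ affine functions $m_i-m_j$ for minimizers with a common menu, and $\ell_i$ and $\ell_i-\alpha_i$ for non-minimizers. Their hyperplane arrangement in $\mathbb R^k$ has $n^{O(k)}$ sign patterns. These can be listed by adding one function at a time and testing feasibility.

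The pattern at $\boldsymbol S$ determines a correct condition for each non-minimizer, according to whether $\ell_i<0$, $0\le\ell_i\le\alpha_i$ or $\ell_i>\alpha_i$. It also determines the sorted lists. For each of the at most $\binom k2$ menus, try every position of the exceptional minimizer and each of her three conditions. This gives $n^{O(k^2)}$ programs. □

## C Omitted proofs from Section 5

### C.1 Linear sets and registers

*Proof of Lemma 3.* Build circuits from copy gates $c=a$, negations $c=1-a$ and half-adders $2c+d=a+b$. Each gate is a linear equation that determines its Boolean outputs from its inputs.

Suppose that the outputs of a gate occur in a system only through equations setting them to zero. *Installing* the gate replaces these equations by the gate equation. Adding the gate's value to its output coordinates modulo 2 is an involution on at most four coordinates, and it maps the old linear set onto the new one. *Removing* a gate is the reverse step.

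The coordinates consist of blocks $X,Y\in\{0,1\}^\nu$ and the wires of three circuits. The first computes $\mathsf{Succ}(X)$ and writes it to $Y$ by final copy gates. The second computes $\mathsf{Pred}(Y)$ and writes it to $X$ in the same way. The third computes the OR of $Y$, and its output is coordinate 1.

In $\Omega_0$, the block $Y$ is free, the OR circuit is installed, and all other coordinates are zero. Let $\omega$ be its string with $Y=0$. Adding the equation that coordinate 1 equals 1 gives $\Omega_1$.

Next install the $\mathsf{Pred}$ circuit, and then the $\mathsf{Succ}$ circuit without its final copies, in topological order. This gives
$$\Omega'=\{Y\ne0,\ X=\mathsf{Pred}(Y),\ \text{all other wires correct}\}.$$
With the identity permutation, pass to the linear set
$$\Omega''=\{Y=\mathsf{Succ}(X),\ \text{all other wires correct}\}.$$
A string in $\Omega'\setminus\Omega''$ has $Y\ne0$ and $\mathsf{Succ}(\mathsf{Pred}(Y))\ne Y$. A string in $\Omega''\setminus\Omega'$ has $\mathsf{Pred}(\mathsf{Succ}(X))\ne X$. Indeed, otherwise $Y=0$ and $X=\mathsf{Pred}(0)=0$, contradicting $\mathsf{Succ}(0)\ne0$.

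From $\Omega''$, remove the remaining $\mathsf{Pred}$ gates, the OR circuit and the $\mathsf{Succ}$ circuit, each in reverse topological order. Now $X$ is free and everything else is zero. Install copies from $X$ to $Y$, read the same equations as copies from $Y$ to $X$, and remove them. Installing the OR circuit returns us to $\Omega_0$.

Apart from the first step and the passage from $\Omega'$ to $\Omega''$, every step maps one set onto the next. This proves (b) and (c). For (a), precede each gate step by adjacent transpositions that bring its coordinates together, and undo them afterwards. Each transposition maps a linear set onto a linear set. □

*Proof of Lemma 4.* The source link has a single matched pair, and both its vectors are valid. On any other link, a match of an encoding is the encoding of the identified string. For a split, this holds because a coarse encoding has a match only in the sibling whose assignment agrees with its extra slot.

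Idle moves and splits preserve the linear set. The remaining link of $\pi_1$ preserves validity by Lemma 3(b). So a defect lies on an update with $t\ge2$, and Lemma 3(c) applies.

In each neighboring layer, a register has either one neighbor or two siblings, and an encoding has a match in exactly one of them. The deleted link affects only two registers. The column gains the source as its plain neighbor, and its only valid vector is matched there. The row has no valid vectors. □

### C.2 Switches

**Lemma C.1.** *The functions $V_j$ and $F$ of Section 5.3 can be constructed in polynomial time.*

*Proof.* Take the equations saying that the two cells of each used slot sum to 1. Over $\{0,\frac13,1\}$, they force all cells to be Boolean. Add the equations of the layer's linear set, with the fixed coordinates substituted, and the equation that the wrapper, if any, equals $\frac13$. Multiply the residuals by 3, and sum them with weights $1,B,B^2,\dots$, where the integer $B$ exceeds twice the largest possible absolute value of a scaled residual. This gives $V_j$. For the source take $V_j=0$, and for padding registers take $V_j=1$.

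On $I$, each $F_j$ is a combination of $O(N)$ functions $(x-a)_+$ with $a\in[-1,N+1]$. Put $\ell=x-a+(N+3)(y-j)$, and let $B'\ge2\max_{I^2}|\ell|$. The ridge sum
$$\ell_+-\big(\ell+B'(y-j-\tfrac12)\big)_++B'(y-j-\tfrac12)_+$$
equals $(x-a)_+$ at $y=j$ and vanishes at every other $y\in[N]$. Combining these sums gives $F$. □

**Lemma C.2** (Copying)**.** *Let $x$ lie in zone $i$, let the switches satisfy (1), and let $\boldsymbol v$ be a 0/1 vector on the cells of column $i$. Suppose that $E=A_i-\boldsymbol\rho\cdot\boldsymbol v$ satisfies $|E|\le\frac12$. Then $x\ge i$ implies $E\ge-\varepsilon$, and $x\le i$ implies $E\le\varepsilon$. If $|x-i|\le2\eta$, the column holds $\boldsymbol v$.*

*Proof.* Let $w_1>w_2>\cdots$ be the cell weights, and put $E'=\sum_qw_q(\xi_q-v_q)$. Suppose that the cells differ from $\boldsymbol v$, first at index $q$. We have $w_q\ge100$, and the later weights sum to at most $w_q/99$. So $|\xi_q-v_q|\ge\frac16$ implies $|E'|\ge10$. If instead $|\xi_q-v_q|<\frac16$, there are two cases.

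- Let $x\ge i$. By (1), each switch equals 1 or is at most $0.4$. Hence $v_q=0$ and $0<\xi_q<\frac16$, which gives $x-i\ge(\frac12-\eta)L_q$. All later switches then equal 1, so $E'>0$.
- Let $x\le i$. Each switch equals 0 or is at least $0.3$. Hence $v_q=1$ and $\frac56<\xi_q<1$, which gives $x-i\le-L_q$. All later switches then equal 0, so $E'<0$.

Thus $x\ge i$ implies $E'\ge0$ or $E'\le-10$, and $x\le i$ implies $E'\le0$ or $E'\ge10$. This proves the two implications for a plain column, where $E=E'$.

For a wrapped column, $E=E'+E''$ with $E''=-10w_1(\xi_0-\frac13)$. Since $|E'|\le2w_1$, the bound on $E$ excludes $\xi_0\in\{0,1\}$. Then (1) gives
$$|E''-100w_1(x-i)|\le\varepsilon.$$
An implication can therefore fail only if $x\ge i$ and $E'\le-10$, or $x\le i$ and $E'\ge10$. In the first case some cell switch is below 1, and in the second some cell switch is above 0. Either way $|x-i|\le3L_1$. Hence $|E''|\le0.3+\varepsilon$, contradicting $|E|\le\frac12$.

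Finally, let $|x-i|\le2\eta$. By (1),
$$\text{every switch of the column is }0,\ 1,\text{ or within }\Gamma\eta\text{ of }\tfrac13.\tag{2}$$
So either the cells equal $\boldsymbol v$ or $|E'|\ge10$. The wrapper, if any, lies in $(0,1)$, so its term is at most $\Gamma^2\eta\le\varepsilon$ in absolute value. This excludes $|E'|\ge10$. □

*Proof of Lemma 5.* All other rows are frozen, and $C(y)$ cancels their contribution. As in (2), round the switches of row $j$ to $\{0,\frac13,1\}$, and call the rounded cell vector $\boldsymbol u$. Also replace $F(x,y)$ by $F_j(x)$. These changes alter $P_0$ by at most $\Gamma^2\eta+2\Gamma\eta\le\varepsilon$. So $P_0$ is within $\varepsilon$ of
$$\Psi+10W\bar V+5W\lambda(y),\qquad\text{where}\quad\Psi=\sum_iA_i+F_j(x)+\theta(x)-\boldsymbol\rho\cdot\boldsymbol u,$$
and the integer $\bar V$ vanishes exactly when row $j$ holds a valid vector. On zone $i$,
$$\Psi=A_i+o_{ij}-\boldsymbol\rho\cdot\boldsymbol u+\theta(x).$$
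Between zones $\Psi$ is affine in $x$, and on each end interval it is constant. Since $|A_i|+|\boldsymbol\rho\cdot\boldsymbol u|+\frac14\le W-1$ and $|o_{ij}|\le W$, we have $|\Psi|\le2W$. Consequently,
$$|P_0|\le0.1\quad\Longrightarrow\quad\bar V=0\ \text{ and }\ \lambda(y)<1.\tag{3}$$

Assume from now on that row $j$ holds the valid vector $\boldsymbol u$. If it is not the source, let $i_1<i_2$ be the wrapped and plain columns in which $\boldsymbol u$ has a match. We claim that on every other zone $i$, we have $\Psi\le-1$ if $i_1<i<i_2$, and $\Psi\ge1$ otherwise.

For unlinked columns, this follows from the choice $o_{ij}=\pm W$. Otherwise $i$ is the sibling of a column $i'\in\{i_1,i_2\}$ with match $\boldsymbol v$, and
$$\Psi=(A_i-\boldsymbol\rho\cdot\boldsymbol v)+(o_{ij}-o_{i'j})+\theta(x).$$
Let $w_1$ be the largest cell weight of the siblings. The first term has absolute value at most $9w_1$. Since the coarse layer consists of rows, the split changes $b$, and its extra slot has $\boldsymbol\rho$-weights $10^4w_1$ and $100w_1$. Hence $|o_{ij}-o_{i'j}|=9900w_1$, and the order of the siblings gives the claimed sign.

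The switches of a column are all 0 at the left endpoint of its zone, and all 1 at the right endpoint. So $\Psi$ goes from at least $\frac14$ to at most $-\frac14$ across zone $i_1$, and from at most $-\frac14$ to at least $\frac14$ across zone $i_2$. It follows that $|\Psi|\ge\frac14$ outside these two zones, and that $\Psi\ge\frac14$ on both end intervals. Together with (3) and $\lambda\ge0$, this proves (a).

The source always holds its valid vector. For it, the same argument applies without $i_1$, so $\Psi\le-\frac14$ to the left of zone $i_2$ and $\Psi\ge\frac14$ to its right. This proves (c).

In (b) we have $\lambda(y)=0$, so $|\Psi|\le0.11$. Hence $x$ lies in the zone of a column $i$ with a match $\boldsymbol v$. There $\Psi=E+\theta(x)$, with $E$ as in Lemma C.2, and $|E|\le\frac12$. If $|x-i|\ge\eta^3$, then $\theta(x)=\pm\frac14$ with the sign of $x-i$, and that lemma gives $|\Psi|\ge0.24$. Thus $|x-i|<\eta^3$, and the column holds $\boldsymbol v$.

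In (d) we again have $\lambda(y)=0$ and $\Psi=E+\theta(x)$. Only the wrapper contributes to $E$, so $|E|\le\varepsilon$ by (2).

The proof for $Q_0$ is symmetric. There, a split with a coarse column changes $a$, so its extra slot has the two next larger $\boldsymbol\gamma$-weights. No column plays the role of the source. □

### C.3 Balanced points

*Proof of Lemma 6.* For $0\le c\le\eta^3$, put $\delta_c(s)=\varphi(s+c)-\varphi(s)$. The slopes of $\varphi$ give $|\delta_c(s)|\le c/\eta$ and
$$\begin{aligned}&\delta_c(s)\le-c&&\text{unless }s\in(i-c,i+\eta)\text{ for some integer }i,\\&\delta_c(s)\ge c&&\text{if }s\in[i,i+\eta/2]\text{ for some integer }i.\end{aligned}\tag{4}$$
Also, $\operatorname{dist}(s,\mathbb Z)\le\varphi(s)\le\operatorname{dist}(s,\mathbb Z)/\eta$. For $i,j\in[N]$ this yields
$$|x-i|,|y-j|\le\eta^3\quad\Longrightarrow\quad D\le2\eta^2+2\eta^3-r<-r/2.\tag{5}$$
Call the term of $Q$ with coefficient $K/z_1$ the *source term*. It is nonnegative and vanishes for $y\le N-h$. Recall that $|P_0|,|Q_0|\le M$ and $K\ge32000M$, and that $\kappa=\frac14$ at the endpoints of $I$.

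*Case 1: $z=0$.* Here $h=z_1$, and the second term of $Q$ has absolute value at most $K/16$. If $y\ge N$, then $Q\ge-M-K/16+K-K/4>1$, which violates balance. So $y<N$ and $Q\ge-3\varepsilon$. By (4), $y\in(j-h,j+\eta)$ for some $j\in[N]$, since otherwise $Q\le M-2M$. Hence $|Q|\le3\varepsilon$ and $P=P_0$.

The variable $x$ is not an endpoint of $I$. For $j<N$, an endpoint would give $Q\le M+K/16-K/4<-1$. For $j=N$, it would violate balance by Lemma 5(c). Thus $|P_0|\le3\varepsilon$.

If $j<N$, Lemma 5(a) gives $\kappa(x)=0$ and $y<j+\eta/2$. Then $y\ge j$ would give $Q\ge M$ by (4). So $y\in(j-h,j)$, which also holds if $j=N$. Lemma 5(b) now gives a column $i$ with $|x-i|<\eta^3$. By (5), $D$ does not balance $z$, so this case cannot occur.

*Case 2: $z>z_2$.* Here $h=0$ and $|\Lambda\delta_z(x)|\le3K/16$. If $x$ is an endpoint of $I$, then $Q<-1$, so $y=N+\frac12$. If $y$ is an endpoint, then $P\le M+3K/16-K/4<-1$, so $x=N+\frac12$. Either event therefore forces $x=y=N+\frac12$. There $D\ge10-3$, which violates balance. Hence both variables are interior, and $|P|,|Q|\le3\varepsilon$.

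We have $z<\eta^3$, since otherwise $Q\le M-2M$. So $D\ge-r/2$. Because $\Lambda z\ge2M$, (4) forces $x\in(i-z,i+\eta)$ for some $i\in[N]$. Then $\kappa(x)=0$ and $x+y<2N+\frac34$, so $\varphi(x+z)+\chi(x+y)\le\frac32$. It follows that $\psi(z)<3$, so $z<2z_2$ and $Q=Q_0$.

Lemma 5(a) for $Q_0$ gives $\kappa(y)=0$ and $x<i+\eta/2$. Then $x\ge i$ would give $P\ge M$ by (4), so $x\in(i-z,i)$. Lemma 5(b) for $Q_0$ gives a row $j$ with $|y-j|<\eta^3$. By (5), this case cannot occur either.

*Case 3: $0<z\le z_2$.* Here $|D|\le r/2$, so
$$\operatorname{dist}(x+z,\mathbb Z)+\operatorname{dist}(x+y,\mathbb Z)\le\tfrac32r.$$
Hence there are $i,j\in[N]$ with $|x-i|,|y-j|\le\frac32r+z\le\eta/4$. In particular, $|P|,|Q|\le3\varepsilon$ and $\kappa(x)=\kappa(y)=0$.

Suppose first that $z\le z_1$. Then $|P-P_0|\le\Lambda z_1/\eta=\varepsilon$. By Lemma 5(b), row $j$ holds a valid vector, column $i$ holds a match $\boldsymbol v$, and $|x-i|<\eta^3$. By (5), $|y-j|>\eta^3$, so $\theta(y)=\pm\frac14$ with the sign of $y-j$. The second term of $Q$ and the source term are each zero or of this same sign. If $\boldsymbol v$ were valid, Lemma 5(d) for $Q_0$ would give $|Q|\ge\frac14-2\varepsilon$. Thus $\boldsymbol v$ is invalid, and the pair is a defect.

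Suppose now that $z>z_1$, so that $Q=Q_0$. By Lemma 5(b) for $Q_0$, column $i$ holds a valid vector, row $j$ holds a match $\boldsymbol u$, and $|y-j|<\eta^3$. By (5), $|x-i|>\eta^3$. Both $\theta(x)=\pm\frac14$ and $\delta_z(x)$ then have the sign of $x-i$. If $\boldsymbol u$ were valid, Lemma 5(d) would give $|P|\ge\frac14-2\varepsilon$. So the pair is again a defect. □

### C.4 The game

*Proof of Lemma 7.* Let $\sigma>0$ be small. Each player will have a *baseline* mixed strategy, and $\boldsymbol S^*$ denotes the sum of the baselines. Put
$$\boldsymbol t=(\boldsymbol S-\boldsymbol S^*)/\sigma^2,\qquad(x,y,z)=(t_1,t_2,t_3),\qquad t_0=-x-y-z.$$
Let $\mathcal B=I^2\times[0,\eta^3]$. In this proof, $O(\cdot)$ hides factors that are independent of $\sigma$ and polynomial in the sizes, coefficients and reciprocals of nonzero coefficients already constructed. These factors are at most $2^{\mathrm{poly}}$, so a suitable $\sigma$ has polynomial bit length.

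The vectors in $\mathbb R^4$ with coordinate sum zero have the basis
$$\boldsymbol f_x=\boldsymbol e_3-\boldsymbol e_0,\qquad\boldsymbol f_y=\boldsymbol e_0-\boldsymbol e_1,\qquad\boldsymbol f_z=\boldsymbol e_2-\boldsymbol e_1.$$

*Step 1: decomposition.* On $\mathcal B$, we approximate $\boldsymbol G=P\boldsymbol f_x+Q\boldsymbol f_y+\Lambda D\boldsymbol f_z$ by a sum $\tilde{\boldsymbol G}$ of polynomially many terms of three types.

- (T1) $\ell_+\cdot(\boldsymbol e_b-\boldsymbol e_d)$, where $\ell$ is affine in the two coordinates of $\boldsymbol t$ other than $t_b$ and $t_d$.
- (T2) $\ell(y,\min\{z,z_1\})_+\cdot(\boldsymbol e_b-\boldsymbol e_d)$, where $\ell$ is affine and $\{b,d\}=\{0,1\}$.
- (T3) $\xi\boldsymbol w$, with one such term for each switch $\xi$. The vector $\boldsymbol w\ne\boldsymbol0$ has coordinate sum zero, with $w_1=0$ for a column switch and $w_2=0$ for a row switch.

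Exchanging $b$ and $d$ gives negative coefficients, so (T1) and (T2) provide all ridge sums of the permitted arguments. The parts of $\boldsymbol G$ are treated as follows.

1. Let a switch have coefficient $\alpha$ in $P_0$ and $\beta$ in $Q_0$. For a row switch, take $\boldsymbol w=\alpha\boldsymbol f_x+\beta\boldsymbol f_y$; here $\beta\neq0$. For a column switch, take $\boldsymbol w=\alpha\boldsymbol f_x+\beta(\boldsymbol e_0-\boldsymbol e_2)$; here $\alpha\neq0$.
2. The terms containing $\varphi(x+z)$ add up to
$$\Lambda\varphi(x+z)(\boldsymbol f_x+\boldsymbol f_z)=\Lambda\varphi(x+z)\big[(\boldsymbol e_3-\boldsymbol e_1)+(\boldsymbol e_2-\boldsymbol e_0)\big].$$
Both parts are sums of (T1) terms, since $x+z=-t_0-t_2=t_1+t_3$.
3. The rest of $P$ is a ridge sum in $(x,y)$, which (T1) permits along $\boldsymbol f_x$. The rest of $D$ is a ridge sum in $x+y=-t_0-t_3$ and $z$, which (T1) permits along $\boldsymbol f_z$.
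4. Constants in $Q$, and its terms that are functions of $y$, of $z$, or of $y+h=y+z_1-\min\{z,z_1\}$, give (T1) and (T2) terms along $\boldsymbol f_y$. Its terms that are functions of $x$ alone are placed along $\boldsymbol e_0-\boldsymbol e_2$, using (T1).
5. The remaining term $F'(x,y)\boldsymbol f_y$ is replaced by $F'(x+z,y)(\boldsymbol e_3-\boldsymbol e_1)+F'(x,y)(\boldsymbol e_0-\boldsymbol e_3)$, a sum of (T1) terms.

Item 5 changes the coefficients of $\boldsymbol f_x$ and $\boldsymbol f_y$ by at most $\Gamma\eta^3\le\varepsilon$. Since $\boldsymbol e_0-\boldsymbol e_2=\boldsymbol f_y-\boldsymbol f_z$, items 1 and 4 change only the coefficient of $\boldsymbol f_z$, by at most $M+K/4$ in total.

*Step 2: one player per term.* Each such player has a *default* action $d$ of utility 0. Her other utilities are affine in
$$\boldsymbol c=(\boldsymbol S-\boldsymbol p)-(\boldsymbol S^*-\boldsymbol e_d),$$
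where $\boldsymbol p$ is her own strategy. They are therefore legitimate linear utilities. For $a\ne d$ we have $c_a=\sigma^2t_a-p_a$, so $c_a/\sigma^2=t_a$ for every action outside her menu. We arrange that, in every equilibrium with $(x,y,z)\in\mathcal B$,
$$\boldsymbol p=\text{baseline}+\sigma\cdot(\text{her term})+O(\sigma^2).\tag{6}$$

For (T1), use menu $\{d,b\}$, baseline $\boldsymbol e_d$, and $u_b=c_b+\sigma\ell(\boldsymbol c/\sigma^2)$. Equilibrium gives $p_b=\operatorname{clip}(\sigma^2t_b+\sigma\ell)$, which implies (6).

For (T2), use menu $\{d,b,3\}$, baseline $\boldsymbol e_d$, and
$$u_3=c_3-\sigma^2z_1,\qquad u_b=c_b+\sigma\ell(c_2/\sigma^2,c_3/\sigma^2).$$
An action in use has nonnegative utility. This gives first $p_3\le\sigma^2(z-z_1)_+$ and then $p_b=O(\sigma)$. Hence $p_d>0$, so $u_3,u_b\le0$, with equality for the actions in use. It follows that $p_3=\sigma^2(z-z_1)_+$, that $c_3/\sigma^2=\min\{z,z_1\}$, and that $p_b=(\sigma^2t_b+\sigma\ell)_+$. This implies (6).

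For (T3), consider a switch of width $L$ in column $i$. Rows are symmetric, with action 2 in place of action 1. Choose $a,b$ with $w_a<0<w_b$, and let $d$ be the third action different from 1. The menu is $\{a,b,d\}$ and the baseline is $\boldsymbol e_d+\sigma|w_a|(\boldsymbol e_a-\boldsymbol e_d)$. Define
$$\tilde\alpha=-\frac{c_a}{\sigma|w_a|},\qquad\tilde\beta=-\frac{c_b}{\sigma w_b},\qquad g=\frac{c_1/\sigma^2-i}{L}+3\tilde\beta-1,$$
$$u_a=1-\tilde\alpha-\tilde\beta-\sigma g,\qquad u_b=1-\tilde\alpha-\tilde\beta+\sigma g.$$
Put $\alpha=p_a/(\sigma|w_a|)$ and $\beta=p_b/(\sigma w_b)$. Then $\tilde\alpha=\alpha+O(\sigma)$ and $\tilde\beta=\beta+O(\sigma)$, so
$$\max\{u_a,u_b\}=1-(\alpha+\beta)+O(\sigma)(1+\alpha+\beta).$$
If $p_d=0$, then $\alpha+\beta\ge1/(\sigma\|\boldsymbol w\|_\infty)$ and this maximum is negative, contradicting equilibrium. So $p_d>0$ and the maximum is at most 0, which forces $\alpha+\beta>0$. The maximum is therefore exactly 0, and $\alpha+\beta=1+O(\sigma)$.

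Define the switch value as $\xi=\beta/(\alpha+\beta)$. Then (6) holds, because $\boldsymbol w=w_a(\boldsymbol e_a-\boldsymbol e_d)+w_b(\boldsymbol e_b-\boldsymbol e_d)$. Moreover, $\xi>0$ implies $g\ge0$, and $\xi<1$ implies $g\le0$. Since $g=(x-i)/L+3\xi-1+O(\sigma)$, condition (1) holds for small $\sigma$.

*Step 3: confinement to $\mathcal B$.* Let $n_0$ be the number of players so far. For each variable $s\in\{x,y,z\}$, write $\boldsymbol f_s=\boldsymbol e_b-\boldsymbol e_a$ and add two groups of players with menu $\{a,b\}$.

- In the first group, $u_b-u_a=s-s_{\max}$ and the baseline is $\boldsymbol e_a$.
- In the second group, $u_b-u_a=s-s_{\min}$ and the baseline is $\boldsymbol e_b$.

The action that defines $s$ is outside this menu, so these utilities are affine in the others' counts. Each group has $n_0+1$ players for $s\in\{x,z\}$, and $2n_0+2$ players for $s=y$.

In equilibrium, the two groups together deviate from their baselines by $\nu_s\boldsymbol f_s$. Here $\nu_s\le0$ if $s<s_{\max}$, and $\nu_s\ge0$ if $s>s_{\min}$. If $s$ is above or below its range, then $\nu_s$ is plus or minus the group size, respectively. The first $n_0$ players move each coordinate of $\boldsymbol S$ by at most $n_0$, so
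$$|\sigma^2z-\nu_x|\le n_0,\qquad|\sigma^2y-\nu_z|\le n_0,\qquad|\sigma^2x+\nu_y+\nu_z|\le n_0.$$
For $\sigma^{-2}>N+1$, these bounds give a cycle of implications about the ranges:
$$x\text{ above}\Rightarrow z\text{ above}\Rightarrow y\text{ above}\Rightarrow x\text{ below}\Rightarrow z\text{ below}\Rightarrow y\text{ below}\Rightarrow x\text{ above}.$$
Each of the six events is thus contradictory, and every equilibrium has $(x,y,z)\in\mathcal B$.

*Step 4: balance.* Summing (6), adding the players of Step 3, and dividing by $\sigma$ gives
$$\tilde{\boldsymbol G}+\sigma^{-1}(\nu_x\boldsymbol f_x+\nu_y\boldsymbol f_y+\nu_z\boldsymbol f_z)=O(\sigma).$$
For small $\sigma$, the error bounds of Step 1 then yield
$$|P+\nu_x/\sigma|\le3\varepsilon,\qquad|Q+\nu_y/\sigma|\le3\varepsilon,\qquad|\Lambda D+\nu_z/\sigma|\le K\le\Lambda r/2.$$
The last inequality holds because $\Lambda r/2=0.15M/\eta^2$ and $\eta\le10^{-3}$. Together with the signs of $\nu_x,\nu_y,\nu_z$, these are the conditions of Definition 4. The values $x,y,z$ and all switches are computed from the equilibrium by the formulas above. □
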